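# The Price of Source–Channel Separation for Correlated Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlated memoryless sources, observed at separate sensors, are to be reproduced at one decoder across an arbitrary memoryless network. We study the worst-case factor by which separate source and channel coding must increase the bandwidth in order to match the best joint code. For Gaussian sources under total mean square error, this factor is at most $\kappa^2$, where $\kappa$ is the condition number of the source covariance. The bound holds for every distortion level and any number of sensors, and no smaller function of $\kappa$ can replace it. If the variances are equal, the factor is also at least $\kappa^{1/3}$. With one mean square constraint per sensor, the factor for $k\ge2$ Gaussian sources with common correlation $\rho\in(0,1)$ is exactly $k/(1-\rho)$. Finally, for two finite-alphabet sources, each with its own distortion function, a finite factor depending only on the source exists if and only if the sources have no common part.

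## I. Introduction

A Gaussian sensor network illustrates the question. Let $X_1,\dots,X_k$ be jointly Gaussian with unit variances and pairwise correlation $\rho\in[0,1)$. The extreme eigenvalues of their covariance matrix are $\lambda=1+(k-1)\rho$ and $1-\rho$. Sensor $i$ observes $X_i$ and transmits $V_i$, with power $\tau/k$, over the multiple-access channel (MAC) $Z=\sum_iV_i+N$, where $N$ is standard normal. Rates are in nats.

Suppose first that the sensors compress their observations and send the resulting bits reliably. The strong data processing argument of Courtade [1], recalled in Section III-B, shows that the rates and mean square errors satisfy

$$1-D_i\le 2\Big(R_i+\rho^2\sum_{l\ne i}R_l\Big).\tag{1}$$

The sum capacity is at most $\tau/2$. With $L$ channel uses per sample, such a scheme therefore lowers the total distortion by at most $L\tau(1+(k-1)\rho^2)$.

The sensors could instead send $V_i=\sqrt{\tau/k}\,X_i$. This takes one channel use and lowers the total distortion by $\lambda^2\tau/(1+\lambda\tau)$. To match it as $\tau\to0$, separation needs

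$$L\ge\frac{\lambda^2}{1+(k-1)\rho^2}.\tag{2}$$

Now hold the condition number $\kappa=\lambda/(1-\rho)$ fixed, so that $\rho=(\kappa-1)/(k+\kappa-1)$. As $k\to\infty$, the right side of (2) tends to $\kappa^2$.

This calculation concerns one channel, one code and vanishing power. One might expect a better code on a more favorable network to do much more, particularly with many sensors. Our main result is that $\kappa^2$ is never exceeded.

That separation can fail for correlated sources has been known since Cover, El Gamal and Salehi [2]. Gastpar [3] and Lapidoth and Tinguely [4] found Gaussian settings in which uncoded transmission is optimal. On the positive side, separation is optimal when the links are orthogonal [5], [6], or when the sources are independent and each has one destination [6]. It is order-optimal in certain cooperative Gaussian networks [7]. The approximate separation theorem of Tian, Chen, Diggavi and Shamai [6] allows general networks, but requires independent sources. For correlated sources on a general MAC, necessary conditions were obtained in [8]–[11]. These are evaluated channel by channel. To our knowledge, they have not yielded a multiplicative guarantee for separation that holds uniformly over channels and distortion levels.

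The form of guarantee we seek comes from [1]. There it is shown that ignoring correlation costs at most a factor in sum rate which depends only on the source. We ask for the same kind of factor when noiseless links are replaced by an arbitrary network, where correlation also lets the transmitters cooperate.

The results are stated in Section II and proved in Section III. Section IV concludes.

## II. Definitions and Main Results

Let $X=(X_1,\dots,X_k)$ be drawn i.i.d. over time. Sensor $i$ observes $X_i^n$. For a vector $r$ and a set $S\subseteq[k]$, write $r(S)=\sum_{i\in S}r_i$. For a matrix $J$, write $J_S$ for its principal submatrix on $S$.

**Definition 1.** A *network* consists of the $k$ sensors, one decoder and finitely many relays. In each use, every node chooses an input, and the nodes receive outputs through a fixed memoryless kernel on standard Borel alphabets. The noise is independent of the source. An input may depend on the node's own data and past outputs. A node may have a positive budget on its expected average input cost, in which case it has an input of zero cost.

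The *capacity region* $\mathcal C$ is the closure of the set of rates at which the sensors can send independent messages to the decoder with vanishing average error probability.

Thus relaying, feedback and communication among sensors are all allowed. A MAC is a network in which only the sensors transmit and only the decoder receives.

**Definition 2.** A distortion target $D$ is *achievable at bandwidth $b$* if, for every $\epsilon>0$, some code for $n$ source vectors uses the network $m\le(b+\epsilon)n$ times and has expected per-symbol distortion at most $D+\epsilon$.

The target is *achievable by separation at bandwidth $b$* if, for every $\epsilon>0$, there is an $R\in\mathcal C$ such that $((b+\epsilon)R,\,D+\epsilon)$ lies in the multiterminal rate distortion region of $X$.

**Definition 3.** Fix a source and a class of distortion targets. The *price of separation* is the infimum of the numbers $L$ such that, for every network and every $b>0$, each target in the class that is achievable at bandwidth $b$ is achievable by separation at bandwidth $Lb$.

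For $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, let $\Pi_{\rm tot}(\Sigma)$ be the price when the constraint is on $\sum_i\mathbb E(X_i-\hat X_i)^2$. Let $\Pi_{\rm ind}(\Sigma)$ be the price when each term has its own constraint. Write $\kappa(\Sigma)=\lambda_{\max}/\lambda_{\min}$ for the ratio of the extreme eigenvalues of $\Sigma$.

**Theorem 1.** *For every $k$ and every $k\times k$ matrix $\Sigma\succ0$,*

$$\Pi_{\rm tot}(\Sigma)\le\kappa(\Sigma)^2.$$

*For each $\kappa\ge1$, the supremum of $\Pi_{\rm tot}(\Sigma)$ over all $k$ and all $\Sigma$ with $\kappa(\Sigma)=\kappa$ equals $\kappa^2$.*

The condition number also gives a lower bound for individual sources. Call $\Sigma$ *stationary* if the sensors are indexed by a finite abelian group, such as a cycle or a torus, and $\Sigma_{il}$ depends only on $i-l$.

**Theorem 2.** *If $\Sigma\succ0$ has constant diagonal, then $\Pi_{\rm tot}(\Sigma)\ge\kappa(\Sigma)^{1/3}$. If it is stationary, then $\Pi_{\rm tot}(\Sigma)\ge\kappa(\Sigma)$.*

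Consider, then, a family of equal-variance Gaussian sources under total mean square error. Separation is within a constant factor of optimal on all networks if and only if the condition numbers in the family are bounded.

**Theorem 3.** *If $\Sigma\succ0$ has unit diagonal, then $\Pi_{\rm ind}(\Sigma)\le k/\lambda_{\min}$. If in addition $k\ge2$ and all correlations equal $\rho\in(0,1)$, then*

$$\Pi_{\rm ind}(\Sigma)=\frac{k}{1-\rho}.$$

The last result concerns the sources studied in [1]. A pair $(X,Y)$ has a *common part* if some nonconstant function of $X$ is almost surely a function of $Y$.

**Theorem 4.** *Let two sensors observe finite-alphabet sources $X$ and $Y$. Let the class consist of all targets $(D_X,D_Y)$ for all finite-valued distortion functions $d_x(x,\hat x)$ and $d_y(y,\hat y)$ with finite reproduction alphabets. The price of separation is finite if and only if $(X,Y)$ has no common part.*

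### A. Discussion

None of the theorems requires knowledge of the capacity region or of the rate distortion region. For example, let $\Sigma_{il}=\rho^{|i-l|}$ with $\rho=1/20$. Then $\kappa\le(21/19)^2$ for every $k$. Under total mean square error, separation with 50% more bandwidth matches every joint code on every network, however long the line of sensors.

Theorem 3 shows that the use of total distortion in Theorem 1 matters. It also reveals a discontinuity. The price is $1$ for independent sources [6], but it tends to $k$ as $\rho\downarrow0$. For a Gaussian pair with correlation $\rho\neq0$, it is $2/(1-|\rho|)$.

The condition in Theorem 4 is equivalent to $\rho^*(X,Y)<1$, where $\rho^*$ is the strong data processing constant used in [1] (see [12]).

All the lower bounds are proved on MACs without feedback. All the upper bounds use Berger–Tung source codes followed by channel codes for independent messages.

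## III. Proofs

The upper bounds begin by extracting a channel code from a joint code. Treating a joint code as a channel is the method of [6]. Conditioning on a variable that makes the sources independent goes back to Wyner [13], and appears in the converses of [9], [10], [14].

**Lemma 1.** *Let $X_1,\dots,X_k$ be conditionally independent given $W$. Draw $W^n$ memorylessly from $X^n$, independently of the network noise. Consider a code that uses the network $m$ times, and let $Z$ be the decoder's observation. Then $\mathcal C$ contains every $R\ge0$ such that*

$$mR(S)\le I(X_S^n;Z\mid X_{S^c}^n,W^n)\qquad\text{for all }S\subseteq[k].$$

*Proof.* Repeated runs of the code form a memoryless MAC with inputs $X_1^n,\dots,X_k^n$ and output $Z$. Apply the MAC coding theorem [15] with $W^n$ as the coded time-sharing variable.

Over the random codebook, the runs are i.i.d. and have the same law as in the joint code. By the law of large numbers, the expected costs given the codebook converge in $L^1$ to those of the joint code. Any vanishing excess is removed by idling. ∎

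We also use the Berger–Tung theorem [16], [17] in the following form, valid for finite sources and for Gaussian sources with Gaussian test channels. Let $Q$ be independent of $X$, and let the $U_i$ be drawn independently from the pairs $(X_i,Q)$. Then the rates $R_i=I(X_i;U_i\mid U_1,\dots,U_{i-1},Q)$ attain the distortions of the best estimates based on $(Q,U_1,\dots,U_k)$. The same holds for the larger rates $I(X_i;U_i\mid Q)$.

### A. Upper Bounds for Gaussian Sources

Scale the source so that $I\preceq\Sigma\preceq\kappa I$. Put $A=\Sigma^{-1}$ and $B=I-A$, so that $0\preceq B\prec I$. For $J\succeq0$, define

$$F(S)=\log\det(I+J_S),\qquad \mathcal P(J)=\{r\ge0:\ r(S)\le F(S)\text{ for all }S\}.$$

Let $\mathcal B(J)$ be the set of $r\in\mathcal P(J)$ with $r([k])=F([k])$.

The function $F$ is nondecreasing and submodular, so the following facts hold [18]. Each ordering of $[k]$ gives a *greedy vector* in $\mathcal B(J)$, whose $i$th entry is the increment of $F$ when $i$ is added. The face $\{r\in\mathcal B(J):r(S)=F(S)\}$ is the convex hull of the greedy vectors of the orderings that list $S$ first.

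Fix a joint code. Let $X(j)$ be the source vector at time $j$, let $\hat X(j)=\mathbb E[X(j)\mid Z]$, and put

$$K=\frac1n\sum_{j=1}^n\operatorname{Cov}\big(X(j)-\hat X(j)\big)\preceq\Sigma .$$

We may assume $K\succ0$. Indeed, erasing $Z$ with a small probability $\delta$ replaces $K$ by $(1-\delta)K+\delta\Sigma$, and Lemma 1 still applies to the erased observation. Thus $K=(A+J)^{-1}$ for some $J\succeq0$.

The next lemma uses a linear estimation step of the kind found in [19], [20].

**Lemma 2.** *If $r\in\mathcal P(J)$, then $\frac{n}{2m}\,r\in\mathcal C$.*

*Proof.* Let $W=BX+\xi$, where $\xi\sim\mathcal N(0,B)$ is independent of everything else. Then $\operatorname{Cov}(W)=\operatorname{Cov}(X,W)=\Sigma-I$. So $X$ is $\mathcal N(W,I)$ given $W$, and Lemma 1 applies.

Since $K^{-1}+B=I+J$, we have

$$K^{-1}\hat X(j)+W(j)=(I+J)X(j)+\zeta(j),$$

where $\zeta(j)=\xi(j)-K^{-1}(X(j)-\hat X(j))$. The time average of $\operatorname{Cov}\zeta(j)$ is $B+K^{-1}=I+J$.

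Keep the coordinates in $S$, subtract the terms involving $X_{S^c}(j)$, and multiply by $(I+J_S)^{-1}$. This estimates $X_S(j)$ from $(Z,W^n,X^n_{S^c})$ with average error covariance $(I+J_S)^{-1}$. Given $(W^n,X^n_{S^c})$ alone, $X_S^n$ is Gaussian with identity covariance. The maximum entropy bound and concavity of $\log\det$ therefore give

$$I(X_S^n;Z\mid X^n_{S^c},W^n)\ge\tfrac n2F(S).\qquad∎$$

For the source code, take $U_i=\sqrt{g_i}\,X_i+N_i$, where $g_i\ge0$ and the $N_i$ are independent standard normals. With $G=\operatorname{diag}(g)$, the error covariance is $K_G=(A+G)^{-1}$. The task is to replace the arbitrary matrix $J$ by a diagonal matrix $G$ whose rates the network can carry. The following result does this with no loss depending on $k$.

**Theorem 5.** *Let $I\preceq\Sigma\preceq\kappa I$ and $J\succeq0$. There exist $g\ge0$ and $r\in\mathcal B(J)$ such that*

$$\operatorname{tr}K_G\le\operatorname{tr}(A+J)^{-1}\tag{3}$$

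*and, when the sensors are labeled so that $g_1\ge\dots\ge g_k$,*

$$I(X_i;U_i\mid U_1,\dots,U_{i-1})\le\kappa^2r_i/2\qquad\text{for all }i.\tag{4}$$

We need two lemmas. For $g\ge0$, define

$$\Lambda=(I+G)K_G^2(I+G),\qquad \nu_i=\frac{\kappa^2(1+g_i)}{1+\kappa g_i}.$$

**Lemma 3.** *For every coordinate vector $e_i$, we have $e_ie_i^{\mathsf T}\preceq\Lambda\preceq\operatorname{diag}(\nu)$.*

*Proof.* The lower bound is equivalent to $(\Lambda^{-1})_{ii}\le1$. This holds because $0\prec A\preceq I$ and

$$(\Lambda^{-1})_{ii}=\frac{\|(A+g_iI)e_i\|^2}{(1+g_i)^2}.$$

For the upper bound, let $c=(1+\kappa^{-1})/2$ and $d=(1-\kappa^{-1})/2$, so that $\|A-cI\|\le d$. For a unit vector $x$, put $u=\|(cI+G)x\|\ge c$. Then $\|(A+G)x\|\ge u-d>0$, and $(u+d)/(u-d)\le(c+d)/(c-d)=\kappa$. Hence

$$x^{\mathsf T}(I+G)(\kappa^{-1}I+G)x=u^2-d^2\le\kappa(u-d)^2\le\kappa\,x^{\mathsf T}(A+G)^2x .$$

Inverting gives $K_G^2\preceq\kappa(I+G)^{-1}(\kappa^{-1}I+G)^{-1}$. Multiply on both sides by $I+G$. ∎

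**Lemma 4.** *Let $g\ge0$, and let $r\in\mathcal B(J)$ satisfy $r(S)=F(S)$. Then*

$$\operatorname{tr}(A+J)^{-1}-\operatorname{tr}K_G\ \ge\ \sum_{i\in S}\Big[\frac{\Lambda_{ii}\,g_i}{1+g_i}-\nu_i(1-e^{-r_i})\Big]+\sum_{i\notin S}\Big[e^{-r_i}-\frac{\Lambda_{ii}}{1+g_i}\Big].\tag{5}$$

*Proof.* For $0\prec H\preceq I$, the Woodbury identity reads

$$(H^{-1}-B)^{-1}=H+HB^{1/2}\big(I-B^{1/2}HB^{1/2}\big)^{-1}B^{1/2}H .$$

The map $(C,E)\mapsto\operatorname{tr}C^{\mathsf T}E^{-1}C$ is jointly convex for $E\succ0$. So $H\mapsto\operatorname{tr}(H^{-1}-B)^{-1}$ is convex. At $(I+G)^{-1}$ it has value $\operatorname{tr}K_G$ and gradient $\Lambda$. Taking $H=(I+J)^{-1}$, we get

$$\operatorname{tr}(A+J)^{-1}-\operatorname{tr}K_G\ge\operatorname{tr}\Lambda H-\sum_i\frac{\Lambda_{ii}}{1+g_i}.\tag{6}$$

The right side of (5) is convex in $r$. We may therefore assume that $r$ is the greedy vector of an ordering that lists $S$ first.

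For $T\subseteq[k]$, let $H^{(T)}$ be $(I+J_T)^{-1}$ padded with zeros. The form $x^{\mathsf T}H^{(T)}x$ is the maximum of $2x^{\mathsf T}v-v^{\mathsf T}(I+J)v$ over $v$ supported on $T$. So $H^{(T)}$ increases with $T$ in the semidefinite order. Let $\Delta_i\succeq0$ be its increment when $i$ is added. By Cramer's rule, $(\Delta_i)_{ii}=e^{-r_i}$.

Let $P_S$ be the coordinate projection onto $S$. Then

$$\begin{aligned}\operatorname{tr}\Lambda H&=\operatorname{tr}\Lambda P_S-\operatorname{tr}\Lambda\big(P_S-H^{(S)}\big)+\sum_{i\notin S}\operatorname{tr}\Lambda\Delta_i\\&\ge\sum_{i\in S}\Lambda_{ii}-\sum_{i\in S}\nu_i(1-e^{-r_i})+\sum_{i\notin S}e^{-r_i}.\end{aligned}\tag{7}$$

The two estimates in (7) are justified as follows.

- For the middle term, use $P_S-H^{(S)}\succeq0$ and $\Lambda\preceq\operatorname{diag}(\nu)$, together with $H^{(S)}_{ii}\ge(\Delta_i)_{ii}$ for $i\in S$.
- For the last term, use $\Delta_i\succeq0$ and $\Lambda\succeq e_ie_i^{\mathsf T}$.

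Combining (6) and (7) gives (5). ∎

*Proof of Theorem 5.* We choose $g$, $r$ and $S$ so that every bracket in (5) is nonnegative. For $(r,s)\in\mathcal B(J)\times[1,\kappa]^k$, define in turn

$$g_i=\frac{e^{\kappa^2r_i}-1}{s_i},\qquad s_i'=(1+\kappa g_i)(K_G)_{ii},\qquad w_i=\frac{\Lambda_{ii}}{1+g_i}-e^{-r_i}.$$

Since $(I+G)^{-1}\preceq K_G\preceq(\kappa^{-1}I+G)^{-1}$, we have $s_i'\in[1,\kappa]$. Let $r'$ be the Euclidean projection of $r+w$ onto $\mathcal B(J)$.

The map $(r,s)\mapsto(r',s')$ is continuous, so it has a fixed point by Brouwer's theorem. At this point $r$ maximizes $\langle w,\cdot\rangle$ over $\mathcal B(J)$, and

$$s_i=(1+\kappa g_i)(K_G)_{ii},\qquad 1+s_ig_i=e^{\kappa^2r_i}.\tag{8}$$

We first check the rates. Label the sensors by decreasing $g_i$. Let $A_i=A+\operatorname{diag}(g_1,\dots,g_{i-1},0,\dots,0)$, the precision matrix of $X$ given $U_1,\dots,U_{i-1}$. Since $I\preceq\kappa A_i$,

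$$A+G\preceq A_i+g_iI\preceq(1+\kappa g_i)A_i .$$

It follows that $(A_i^{-1})_{ii}\le s_i$. The left side of (4) equals $\frac12\log(1+g_i(A_i^{-1})_{ii})$, so (8) gives (4).

Next, let $S=\{i:w_i>0\}$. We claim that $r(S)=F(S)$. Sort the entries of $w$ as $w_{(1)}\ge\dots\ge w_{(k)}$, and let $S_l$ be the set of the first $l$ indices. Then

$$\langle w,r\rangle=w_{(k)}F([k])+\sum_{l<k}\big(w_{(l)}-w_{(l+1)}\big)\,r(S_l).$$

The greedy vector for this ordering meets all the bounds $r(S_l)\le F(S_l)$ with equality. So every maximizer has $r(S_l)=F(S_l)$ whenever $w_{(l)}>w_{(l+1)}$. This proves the claim, the cases $S=\emptyset$ and $S=[k]$ being immediate.

Lemma 4 now applies. For $i\notin S$, the bracket in (5) is $-w_i\ge0$. For $i\in S$, we have two lower bounds:

$$\Lambda_{ii}\ge(1+g_i)e^{-r_i},\qquad \Lambda_{ii}\ge(1+g_i)^2\big((K_G)_{ii}\big)^2=\Big(\frac{s_i(1+g_i)}{1+\kappa g_i}\Big)^2.\tag{9}$$

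Consequently,

$$\frac{\Lambda_{ii}\,g_i}{(1+g_i)\nu_i}\ \ge\ \frac{e^{-r_i/2}\,s_ig_i}{\kappa^2\sqrt{1+g_i}}\ \ge\ \frac{e^{-r_i/2}\,s_ig_i}{\kappa^2\sqrt{1+s_ig_i}}\ =\ \frac{2e^{-r_i/2}\sinh(\kappa^2r_i/2)}{\kappa^2}\ \ge\ 1-e^{-r_i}.$$

The four steps use, in order:

- the geometric mean of the bounds in (9);
- the bound $s_i\ge1$;
- the second identity in (8);
- the inequality $\sinh(\kappa^2x)\ge\kappa^2\sinh x$ for $x\ge0$.

So the brackets with $i\in S$ are nonnegative as well, and (3) follows. ∎

*Proof of the upper bound in Theorem 1.* Given a joint code, take $g$ and $r$ from Theorem 5. By Lemma 2, $R=\frac n{2m}r$ lies in $\mathcal C$. By (3) and (4), a Berger–Tung code with rates at most $\kappa^2\frac mnR$ has total distortion at most $\operatorname{tr}K$. ∎

*Proof of the upper bound in Theorem 3.* After our scaling, each source has variance $\sigma^2=1/\lambda_{\min}\ge1$, where $\lambda_{\min}$ refers to the original matrix. Take $g_i=kJ_{ii}$. The Cauchy–Schwarz inequality gives $G\succeq J$, so $K_G\preceq K$.

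Let $r_i=\frac1k\log(1+kJ_{ii})$. By Jensen's inequality,

$$r(S)\le\log(1+\operatorname{tr}J_S)\le F(S),$$

so $r\in\mathcal P(J)$. Finally,

$$2I(X_i;U_i)=\log(1+\sigma^2g_i)\le\sigma^2\log(1+g_i)=k\sigma^2r_i .$$

Lemma 2 completes the argument. ∎

### B. Lower Bounds for Gaussian Sources

In this subsection the sources have unit variances. We first derive (1), following the two-encoder and CEO arguments of [1]. The tool is the Gaussian strong data processing inequality (see [1], [21], [22]). It states that if $(\Theta,Y)$ is a Gaussian pair with squared correlation $\gamma$, and $M\leftrightarrow\Theta^n\leftrightarrow Y^n$, then $I(Y^n;M)\le\gamma I(\Theta^n;M)$.

Write $X_i=\sqrt\rho\,\Theta+\sqrt{1-\rho}\,N_i$ with independent standard normals. Let $M_l$ be the message of sensor $l$, and let $M_{-i}$ denote all messages but the $i$th. The messages are conditionally independent given $\Theta^n$. Hence

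$$I(X_i^n;M_{-i})\le\rho I(\Theta^n;M_{-i})\le\rho\sum_{l\ne i}I(\Theta^n;M_l)\le n\rho^2\sum_{l\ne i}R_l .$$

Including $M_i$ adds at most $nR_i$. The total must be at least $\frac n2\log(1/D_i)\ge\frac n2(1-D_i)$, which proves (1). The calculation in Section I now gives the sharpness claim of Theorem 1.

For Theorems 2 and 3 we build a channel that accepts inputs resembling the source and penalizes independent inputs. The projection step below plays the role of the wringing argument of [23].

**Lemma 5.** *Let $J,\Psi\succeq0$ be $k\times k$ matrices, and let $\epsilon>0$. For all large $n$ there is a MAC, without cost constraints, with the following properties.*

1. *One use conveys $X^n$ with average error covariance at most $(\Sigma^{-1}+J)^{-1}+\epsilon I$.*
2. *For every $R\in\frac1n\mathcal C$ there is a vector $q\ge0$ such that*

$$2R_i\le J_{ii}q_i+\epsilon\ \text{ for all }i,\qquad\sum_i\Psi_{ii}q_i\le\operatorname{tr}\Psi\Sigma+\epsilon .$$

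*Proof.* The input alphabet of each sensor is the ball $\{v\in\mathbb R^n:\|v\|^2\le2n\}$. Let $V$ be the $k\times n$ matrix whose rows are the inputs $V_1,\dots,V_k$. Let $\mathcal E$ be the event

$$\operatorname{tr}\Psi VV^{\mathsf T}\le n(\operatorname{tr}\Psi\Sigma+\epsilon/2).$$

On $\mathcal E$ the output is $Z=J^{1/2}V+N$, where $N$ has independent standard normal entries. Otherwise the output is an erasure.

For the first property, sensor $i$ sends $X_i^n$ if it lies in the ball, and zero otherwise. With probability tending to one, the output is $J^{1/2}X^n+N$. The decoder applies the optimal linear estimator for that model, and outputs zero on an erasure. The normalized squared error has a bounded second moment, so the exceptional event contributes $o(1)$.

For the second property, let the $V_i$ be independent, with second-moment matrices $C_i$. Each $C_i$ has trace at most $2n$. So the eigenvectors of $C_1,\dots,C_k$ with eigenvalues above $\sqrt n$ span a space $\mathcal L$ of dimension at most $2k\sqrt n$.

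Let $V_i'$ be the projection of $V_i$ onto $\mathcal L^\perp$. Its second-moment matrix satisfies $C_i'\preceq\sqrt n\,I$. For $i\ne l$,

$$\mathbb E\langle V_i',V_l'\rangle^2=\operatorname{tr}C_i'C_l'\le2n^{3/2}.$$

Put $q_i=\frac1n\mathbb E[\mathbf 1_{\mathcal E}\|V_i'\|^2]$. Projecting the rows of $V$ cannot increase $\operatorname{tr}\Psi VV^{\mathsf T}$. Therefore

$$\sum_i\Psi_{ii}q_i\le\operatorname{tr}\Psi\Sigma+\epsilon/2+O(n^{-1/4}).$$

Given $\mathcal E$ and the other inputs, the output is equivalent to $\sqrt{J_{ii}}\,V_i$ in white Gaussian noise. The component in $\mathcal L$ carries $O(\sqrt n\log n)$ nats. The component in $\mathcal L^\perp$ carries at most half its expected signal energy. The erasure indicator carries at most $\log2$. Thus

$$I(V_i;Z\mid V_{-i})\le\tfrac n2J_{ii}q_i+O(\sqrt n\log n).$$

Both error terms are uniform over the input laws. The MAC converse [15] bounds the rates by a common time average of these mutual informations. Averaging $q$ in the same way proves the claim. ∎

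We apply Lemma 5 with $J=\tau J_0$, letting first $\epsilon\to0$ and then $\tau\to0$. The joint code lowers the error covariance by

$$\Sigma-(\Sigma^{-1}+\tau J_0)^{-1}=\tau\Sigma J_0\Sigma+O(\tau^2).\tag{10}$$

*Proof of Theorem 2.* By reverse water-filling, even a centralized source code satisfies $\operatorname{tr}\Sigma-D\le2\lambda_{\max}\sum_iR_i$.

Suppose $J_0$ and $\Psi$ have the same nonzero diagonal. Lemma 5 then gives $2\sum_iR_i\le\tau\operatorname{tr}\Psi\Sigma+O(\epsilon)$ for $R\in\frac1n\mathcal C$. Comparing with (10), we find

$$\Pi_{\rm tot}(\Sigma)\ge\frac{\operatorname{tr}\Sigma^2J_0}{\lambda_{\max}\operatorname{tr}\Psi\Sigma}.\tag{11}$$

Let $u$ and $v$ be unit eigenvectors for $\lambda_{\max}$ and $\lambda_{\min}$.

- The choice $J_0=uu^{\mathsf T}$, $\Psi=\operatorname{diag}(u_i^2)$ gives $\Pi_{\rm tot}\ge\lambda_{\max}$.
- The choice $J_0=\operatorname{diag}(v_i^2)$, $\Psi=vv^{\mathsf T}$ gives $\Pi_{\rm tot}\ge1/(\lambda_{\max}\lambda_{\min})$, because $(\Sigma^2)_{ii}\ge1$.

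Multiplying the square of the first bound by the second gives $\Pi_{\rm tot}^3\ge\kappa$.

If $\Sigma$ is stationary, its eigenprojections commute with translations and so have constant diagonals. Take $J_0$ and $\Psi$ to be the top and bottom eigenprojections, each scaled to unit trace. Then (11) gives $\Pi_{\rm tot}\ge\kappa$. ∎

*Proof of the lower bound in Theorem 3.* Take

$$J_0=aa^{\mathsf T},\qquad a=(1,\rho^{-1},\dots,\rho^{-1})^{\mathsf T},\qquad\Psi=\frac{kI-\mathbf 1\mathbf 1^{\mathsf T}}{k-1}.$$

Since $(\Sigma a)_1=k$, the joint code attains $1-D_1=\tau k^2+O(\tau^2)+O(\epsilon)$.

The matrix $\Psi$ has unit diagonal, and $\operatorname{tr}\Psi\Sigma=k(1-\rho)$. By (1) and Lemma 5, separation with $L$ times the bandwidth has

$$1-D_1\le L\tau\sum_iq_i+O(\epsilon)\le L\tau k(1-\rho)+O(\epsilon).$$

Hence $L\ge k/(1-\rho)$. This matches the upper bound, since $\lambda_{\min}=1-\rho$. ∎

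### C. Proof of Theorem 4

*Necessity.* Suppose $\Theta$ is a common part. Consider the MAC whose two inputs are length-$n$ strings over the alphabet of $\Theta$. It outputs their common value if they agree, and an erasure otherwise.

One use conveys $\Theta^n$ exactly. However, given either input the output takes at most two values, so each rate in $\mathcal C$ is at most $\log2$. Let $d_x$ be Hamming distortion on $\Theta$, and let $d_y\equiv0$. Zero distortion requires sum rate $H(\Theta)$. The price is thus at least $nH(\Theta)/(2\log2)$ for every $n$.

*Sufficiency.* Suppose there is no common part. Then any two points in the support $\Omega$ of $P=P_{XY}$ are joined by a path in $\Omega$ that changes one coordinate at a time. Let $p_0=\min_\Omega P$. Below, $\lesssim$ and $\asymp$ hide constants that depend only on $P$.

Given a joint code, let $(X,Y,T)$ be the two source symbols and the pair of reproductions at a uniformly random time. Put $I_1=I(X;T\mid Y)$ and $I_2=I(Y;T\mid X)$.

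Since the source is memoryless, $I(X^n;Z\mid Y^n)\ge nI_1$ and $I(Y^n;Z\mid X^n)\ge nI_2$. Apply Lemma 1 with $W=Y$ and with $W=X$, and time-share. This gives $\frac n{2m}(I_1,I_2)\in\mathcal C$. It therefore suffices to match the distortions of $T$ with source coding rates $R_1\lesssim I_1$ and $R_2\lesssim I_2$. By symmetry, assume $I_1\ge I_2$.

For each value $t$ with $p(t)>0$, define

$$f_t(x,y)=\frac{p(t\mid x,y)}{p(t)},\qquad\bar f_t(x)=\mathbb E[f_t\mid X=x],$$

$$\alpha_t=\max_\Omega\big|\sqrt{f_t}-1\big|,\qquad\beta_t=\max_\Omega\Big|\sqrt{f_t}-\sqrt{\bar f_t}\Big|.$$

Set $f_t(x,y)=\bar f_t(x)$ off $\Omega$. Note that $f_t\le1/p_0$ and $f_t\le\bar f_t/p_0$.

Relative entropy lies between the squared Hellinger distance and the $\chi^2$ divergence. These two are comparable when the likelihood ratio is bounded above. Hence

$$I_0:=I(X,Y;T)\asymp\sum_tp(t)\alpha_t^2,\qquad I_2\asymp\sum_tp(t)\beta_t^2.\tag{12}$$

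Similarly, $I_1\asymp\sum_tp(t)\gamma_t^2$, where $\gamma_t$ is defined like $\beta_t$ with $X$ and $Y$ exchanged.

One step of a path in $\Omega$ changes $\sqrt{f_t}$ by at most $2\max(\beta_t,\gamma_t)$. Also, $\min_\Omega f_t\le1\le\max_\Omega f_t$. So $\alpha_t\lesssim\beta_t+\gamma_t$, and $I_0\lesssim I_1$. The first sensor may therefore spend any rate $\lesssim I_0$.

The first sensor can meet $D_X$ alone, using the test channel $p(t\mid x)$ at rate $I(X;T)\le I_0$. We run this code alongside a second code for $D_Y$, whose auxiliary variables we call $U$ and $V$. There are two cases, separated by a constant $c_0>0$ that depends only on $P$ and is chosen below.

*Case 1: $I_0\ge c_0$.* Take $U=X$, at rate $H(X)\lesssim I_0$. Let $V=(V_x)_{x\in\mathcal X}$ have conditionally independent components with $\Pr(V_x=t\mid Y)=p(t)f_t(x,Y)$. Then $(X,Y,V_X)$ has the law of $(X,Y,T)$. With the convention $0/0=0$,

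$$I(Y;V)\le\sum_x\max_y\sum_tp(t)\frac{\big(f_t(x,y)-\bar f_t(x)\big)^2}{\bar f_t(x)}\lesssim\sum_tp(t)\beta_t^2\lesssim I_2 .\tag{13}$$

*Case 2: $I_0<c_0$.* Let $\hat y_0$ be the best constant reproduction of $Y$, and define

$$\Phi(f)=\max_{\hat y}\ \mathbb E\big[f(X,Y)\big(d_y(Y,\hat y_0)-d_y(Y,\hat y)\big)\big].$$

The functional $\Phi$ is nonnegative, positively homogeneous and subadditive. It vanishes on positive constants, and it depends on $f$ only through $\mathbb E[f\mid Y]$.

An observation whose outcomes $o$ have likelihoods $\ell_o(x,y)$ lowers the optimal distortion by $\sum_o\Phi(\ell_o)$. We must therefore lower it by $\sum_tp(t)\Phi(f_t)$. We obtain each term separately by time-sharing.

Call $t$ *small* if $\max_\Omega|f_t-1|\le1/16$. For small $t$, put

$$u_t(x)=\bar f_t(x)-1,\qquad v_t(y)=\mathbb E[f_t-\bar f_t\mid Y=y].$$

Both are at most $1/8$ in absolute value, and

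$$\Phi(f_t)=\Phi(1+u_t+v_t)\le\Phi(\tfrac18+u_t)+\Phi(\tfrac18+v_t).$$

For a fraction $p(t)/4$ of the time, let $U$ be a bit with mean $\frac12+4u_t(X)$ and let $V$ be constant. For another fraction $p(t)/4$, let $V$ be a bit with mean $\frac12+4v_t(Y)$ and let $U$ be constant. The outcomes $1$ alone lower the distortion by at least $p(t)\Phi(f_t)$. Since $|u_t|\lesssim\alpha_t$ and $|v_t|\lesssim\beta_t$, the rates spent are $\lesssim p(t)\alpha_t^2$ and $\lesssim p(t)\beta_t^2$, respectively.

If $t$ is not small, then $\alpha_t\gtrsim1$. For a fraction $2p(t)/p_0$ of the time, take $U=X$. Let $V=(V_x)_x$ consist of conditionally independent bits with means $p_0f_t(x,Y)/2\le1/2$. The outcome $V_X=1$ has likelihood $p_0f_t/2$, so it lowers the distortion by $p(t)\Phi(f_t)$. The first rate is $\lesssim p(t)\lesssim p(t)\alpha_t^2$. The second is $\lesssim p(t)\beta_t^2$, by the $\chi^2$ bound used in (13).

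By (12), the time fractions sum to at most $\frac12+O(I_0)$. Choose $c_0$ so that this is at most $1$, and let both sensors be silent for the remaining time. By (12) again, the total rates are $\lesssim I_0$ and $\lesssim I_2$. ∎

### D. Remarks

**Remark 1.** The upper bound in Theorem 1 remains true when each sensor observes several coordinates of $X$. Treat the coordinates as separate users in Lemma 1 and in the source code, and add the rates of users that share a sensor.

**Remark 2.** Theorem 4 does not extend to three sources, even with full support. Let $X_1,X_2$ be independent uniform signs. Let $X_3=X_1X_2\xi$, where $\xi$ is an independent sign with mean $1/2$. The decoder wants $X_3$ under Hamming distortion. The channel ignores the third sensor and outputs $V_1V_2\zeta$, where the inputs are signs and $\zeta$ is a random sign with mean $\tau$.

Uncoded transmission attains $\mathbb E[X_3\hat X_3]=\tau/2$. Separation at bandwidth $L$ has $R_1+R_2\le L\tau^2$ and $R_3=0$. By Pinsker's inequality, a message of vanishing rate has vanishing effect. The same inequality, with the independence of $X_1^n$ and $X_2^n$ given the first two messages, shows that the average correlation is at most

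$$\tfrac12\sqrt{2R_1}\sqrt{2R_2}\le L\tau^2/2.$$

So $L\ge1/\tau$, and the price is infinite.

## IV. Conclusion

For networks with one decoder, the loss from separating source and channel coding can be controlled by the source alone in two basic settings. For Gaussian sources under total mean square error, the sharp bound in terms of the condition number is $\kappa^2$, for any number of sensors. For two finite sources under individual distortion functions, a finite bound exists exactly when there is no common part. We have not determined $\Pi_{\rm tot}(\Sigma)$ for each covariance or the best constant in Theorem 4, and we have not treated networks with several decoders.
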